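# On the least number of local minimizers of continuous formulations of binary quadratic programming problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Discrete programming problems; Continuous formulations; Exact penalty function; Number of local minimizers; Extended formulations; Gaussian width

**Abstract.** In this paper, we ask how few local minimizers a continuous formulation of a discrete problem can have. We consider smooth exact formulations of quadratic minimization over $\{-1,1\}^n$ whose constraints and penalty term do not depend on the objective coefficients, and in which these coefficients enter linearly. Suppose that there are $m$ inequality constraints, that the coefficients are independent standard Gaussians, and that the penalty parameter is sufficiently large. We prove that, in expectation, at least $\exp(\alpha n-O(\sqrt n\log m))$ discrete points are Karush–Kuhn–Tucker points, where $\alpha=0.199\ldots$. They are local minimizers if the formulation is affine apart from its penalty term, or satisfies a nondegeneracy condition. The plain box formulation attains the rate $\alpha$, so no such formulation with $e^{o(\sqrt n)}$ inequalities improves on it. We also treat arbitrary objectives after a random relabelling of the variables. The main tool is an $O(\log m)$ bound on the Gaussian width of any polytope of density matrices that has an extended formulation of size $m$.

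## 1. Introduction

Discrete decisions enter many models in engineering and management. A search engine, for instance, must decide which advertisements to display, and the revenue from one of them may depend on which others appear. A long-standing approach to such problems is to pass to an equivalent continuous problem and apply a local solver. Raghavachari [20] used a concave penalty term for this purpose, and Lucidi and Rinaldi [15] gave general conditions for the equivalence. Ma and Zhang [16] express discreteness by quadratic constraints, which they then remove by an exact penalty function of the type of Huyer and Neumaier [12].

Equivalence concerns global minimizers only, whereas a local solver can stop at any local minimizer. One reason given in [16] for the quadratic constraints is that they create no additional local optima. However, they leave the discrete points isolated, so in a purely discrete problem every feasible point is a local minimizer. Every assignment is also a local minimizer in the recent simplex formulations of [17]. This raises the question of how small the number of local minimizers can be made when auxiliary variables, constraints and the penalty term may all be chosen freely.

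For linear formulations, lower bounds come from the theory of extension complexity [23]. The cut polytope has no small extended formulation [10], and neither does its cone at a vertex [3,22]. Strong bounds are also known for linear and semidefinite relaxations [7,13,19], and for linear relaxations on random instances [5,9]. These results do not count local minimizers. To our knowledge, the least possible exponential rate of that count has not been determined before.

We are concerned with the problem

$$
\min\ H_J(s)=-\sum_{i<j}J_{ij}s_is_j\qquad \text{s.t.}\quad s\in\{-1,1\}^n, \tag{P}
$$

where $J$ is symmetric with zero diagonal. After fixing $s_n=1$, this is the general unconstrained binary quadratic program in $n-1$ variables. Any general method for nonlinear mixed discrete problems must therefore handle it. Let $\Phi$ be the standard normal distribution function, and put

$$
\alpha=\max_{t\in\mathbb R}\Big\{\log\big(2\Phi(t)\big)-\frac{t^2}{2}\Big\}=0.199\ldots. \tag{1}
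$$

For Gaussian coefficients, the expected number of points that cannot be improved by changing one sign is $e^{(\alpha+o(1))n}$. This is due to Tanaka and Edwards [21] and Bray and Moore [4]; see [2] for a rigorous treatment.

Our main result, Theorem 4.1, shows that the same constant governs continuous formulations. Take any exact formulation in the sense of Section 2, with $m$ inequalities and any number of variables and equations. For Gaussian coefficients and large penalty parameters, the expected number of discrete points that are Karush–Kuhn–Tucker (KKT) points is at least

$$
\exp\big(\alpha n-C\sqrt n\,\log m\big).
$$

If the formulation is regular, these points are local minimizers. The box formulation attains the rate $\alpha$. Hence $\alpha$ is the optimal rate among regular exact formulations with $e^{o(\sqrt n)}$ inequalities.

The difficulty is that $m$ inequalities can offer exponentially many directions of escape from one point, so a union bound over directions fails. We instead bound the Gaussian width of the set of directions (Theorem 3.3). The starting point is Fawzi's use of hypercontractivity for polyhedral approximations of the semidefinite cone [9]. That method alone gives a width of order $\log^{3/2}m$. We reduce it to $\log m$ by an inequality between the second and fourth Hermite coefficients of a density. The inequality was suggested by the observation of Chakrabarti and Regev [6] that projections of large sets resemble mixtures of shifted Gaussians.

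Section 5 treats an arbitrary objective after a random relabelling of its variables. Section 6 gives two applications. The first provides trivially solvable instances on which a given regular exact formulation of polynomial size has $2^{n-O(\log^6 n)}$ local minimizers, for even $n$. The second raises a lower bound of [9] from $e^{cn^{1/3}}$ to $e^{c\sqrt n}$.

Throughout, $n\ge4$ and $m\ge2$. The letters $C,c$ denote positive absolute constants that may change from line to line. The space $\mathbb S^n$ of symmetric matrices carries the trace inner product and the norm $\|\cdot\|_F$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

## 2. Continuous formulations and their traps

Let $X_n=\{ss^\top:s\in\{-1,1\}^n\}$, a set of $2^{n-1}$ points. Put $f_J(x)=-\frac12\langle J,x\rangle$, so that $H_J(s)=f_J(ss^\top)$.

**Definition 2.1.** A *formulation of size $m$* is a problem

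$$
\begin{cases}
\min & f_J(\pi(z))+\sigma q(z)\\
\text{s.t.} & g_i(z)\le0,\quad i=1,\dots,m,\\
& h_j(z)=0,\quad j=1,\dots,m',\qquad z\in\mathbb R^N,
\end{cases} \tag{P$_\sigma$}
$$

with the following properties.

- The functions $\pi,q,g_i,h_j$ are continuously differentiable and do not depend on $J$.
- The map $\pi$ takes values in the symmetric matrices with unit diagonal, and $q\ge0$ on the feasible set.
- Each $x\in X_n$ has a designated feasible point $z_x$ with $\pi(z_x)=x$ and $q(z_x)=0$.

The formulation is *exact* if, for every $J$ and every minimizer $x$ of $f_J$ on $X_n$, the point $z_x$ is a KKT point of (P$_\sigma$) for all sufficiently large $\sigma$.

Under any constraint qualification, exactness follows from the usual requirement that $z_x$ be a local or global minimizer for large $\sigma$. We place no bound on $N$, on $m'$, or on the cost of evaluating the functions. Some restriction on the dependence on $J$ is necessary, since otherwise one could solve (P) before writing down the formulation.

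Let $T_x$ be the linearized feasible cone at $z_x$, and define

$$
D_x=\{d\in T_x:\nabla q(z_x)^\top d=0\},\qquad R_x=\pi'(z_x)D_x .
$$

**Definition 2.2.** A point $x\in X_n$ is a *trap* for $J$ if $f_J(h)>0$ for all $h\in R_x\setminus\{0\}$. A formulation is *regular* if at least one of the following holds:

(a) $\pi$ and all $g_i,h_j$ are affine;

(b) $\pi'(z_x)d\ne0$ for all $x\in X_n$ and all $d\in D_x\setminus\{0\}$.

Since $R_x$ is a polyhedral cone, being a trap is an open condition on $J$.

**Lemma 2.3.** *Let the formulation be exact. Then $R_x\subseteq\operatorname{cone}(X_n-x)$. If $x$ is a trap, then $z_x$ is a KKT point of* (P$_\sigma$) *for all large $\sigma$. If the formulation is also regular, then $z_x$ is a local minimizer for all large $\sigma$.*

**Proof.** Write $\ell(d)=\nabla q(z_x)^\top d$ and $\phi(d)=f_J(\pi'(z_x)d)$. By Farkas' lemma, $z_x$ is a KKT point if and only if $\phi+\sigma\ell\ge0$ on $T_x$. Exactness for $J=0$ gives $\ell\ge0$ on $T_x$.

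Suppose that some $h\in R_x$ lies outside $\operatorname{cone}(X_n-x)$. Separation gives a $J$ for which $x$ is optimal and $f_J(h)<0$. Then $z_x$ is not a KKT point for any $\sigma$, contrary to exactness.

Now let $x$ be a trap. By Hoffman's error bound [11], there is $\kappa$ such that every $d\in T_x$ has a point $d_0\in D_x$ with $\|d-d_0\|\le\kappa\ell(d)$. Since $\phi(d_0)\ge0$, there is $\kappa'$ with

$$
\phi(d)\ge-\kappa'\ell(d)\qquad(d\in T_x). \tag{2}
$$

This proves the KKT assertion.

In case (a), let $z_x+d$ be feasible with $d$ small. Then $z_x+d_0$ is feasible too, and continuity of $\nabla q$ gives

$$
q(z_x+d)\ge q(z_x+d)-q(z_x+d_0)\ge\ell(d)-o(1)\|d-d_0\|\ge\tfrac12\ell(d).
$$

Together with (2), this proves local minimality for $\sigma\ge2\kappa'$.

In case (b), we have $\phi>0$ on $D_x\setminus\{0\}$. By (2), $\phi+\sigma\ell>0$ on $T_x\setminus\{0\}$ when $\sigma>\kappa'$. Every limiting direction of feasible points belongs to $T_x$, so $z_x$ is a strict local minimizer. □

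Call $\min_i s_i(Js)_i$ the *margin* of $s$. Changing the sign of $s_i$ increases $H_J$ by $2s_i(Js)_i$.

**Example 2.4.** Take $\pi(z)_{ij}=z_iz_j$ for $i\ne j$, $q=0$, and $z_x=s$, where $x=ss^\top$.

With the constraints $z\in[-1,1]^n$ and $1-z_i^2\le0$, we obtain a formulation of the kind used in [16]. Here $T_x=\{0\}$, so every point is a trap.

With the constraint $z\in[-1,1]^n$ alone, we obtain the *box formulation*. It is exact because its objective is multilinear, and it satisfies (b). The cone $R_x$ is generated by the $n$ single sign changes. Its traps are therefore the points of positive margin.

**Example 2.5.** The same traps are obtained by a quadratic program with linear constraints. Use variables $z_i$ and $x_{ij}$ for $i<j$, let $\pi(z,x)_{ij}=x_{ij}$, and impose

$$
p_{ij}^{ab}=\tfrac14(1+az_i+bz_j+ab\,x_{ij})\ge0\qquad(a,b=\pm1).
$$

Put $q=\sum_{i<j}(p_{ij}^{++}p_{ij}^{--}+p_{ij}^{+-}p_{ij}^{-+})$. Since

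$$
p_{ij}^{++}p_{ij}^{--}-p_{ij}^{+-}p_{ij}^{-+}=\tfrac14(x_{ij}-z_iz_j),
$$

the objective dominates that of the box formulation when $\sigma\ge4\max|J_{ij}|$. Thus the formulation is exact. At $s=\mathbf 1$, the cone $D_x$ is given by $\dot z\le0$ and $\dot x_{ij}=\dot z_i+\dot z_j$, and the other points are symmetric. So $R_x$ is again generated by the single sign changes.

**Remark 2.6.** The last assertion of Lemma 2.3 can fail without regularity. Take $q=0$ and

$$
\pi(z,v,t)_{ij}=(1-t^2)z_iz_j+v_iv_j,\qquad |z_i|\le1,\quad |v_i|\le t\le1,
$$

with $z_x=(s,0,0)$. This formulation is exact. If $s^*$ is better than $s$, the objective decreases along $(s,ts^*,t)$, but only to second order.

We now express the trap condition in terms of the set of density matrices

$$
\Omega_n=\{Y\in\mathbb S^n:Y\succeq0,\ \operatorname{tr}Y=1\}.
$$

A polytope *has a lift of size $m$* if it is an affine image of a polyhedron defined by at most $m$ inequalities and any number of equations.

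**Lemma 2.7.** *Consider an exact formulation of size $m$. Fix $s$, and put $x=ss^\top$ and $S=\operatorname{diag}(s)$. There is a polytope $K_s\subseteq\Omega_n$, independent of $J$ and possibly empty, with the following properties. It has a lift of size $m$, and $Y\mathbf 1=0$ for all $Y\in K_s$. Moreover, $x$ is a trap for $J$ whenever some $G\in\mathbb S^n$ agrees with $SJS$ off the diagonal and satisfies*

$$
\min_i(G\mathbf 1)_i>\langle G,Y\rangle\qquad\text{for all }Y\in K_s. \tag{3}
$$

**Proof.** Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$ and $Y(h)=\Pi ShS\Pi$. For $h=vv^\top-ss^\top$ with $v\in\{-1,1\}^n$, we have $Y(h)=(\Pi Sv)(\Pi Sv)^\top$, which is nonzero unless $h=0$. By Lemma 2.3, $Y(h)$ is therefore positive semidefinite and nonzero for all $h\in R_x\setminus\{0\}$. Put

$$
K_s=\{Y(h):h\in R_x,\ \operatorname{tr}Y(h)=1\}.
$$

The cone $D_x$ is defined by at most $m$ inequalities, so $K_s$ has a lift of size $m$.

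Let $L=\operatorname{diag}(G\mathbf 1)-G$. Since $L\mathbf 1=0$ and $h$ has zero diagonal,

$$
\langle L,Y(h)\rangle=\langle L,ShS\rangle=2f_J(h).
$$

For $Y\in K_s$, condition (3) gives $\langle L,Y\rangle\ge\min_i(G\mathbf 1)_i-\langle G,Y\rangle>0$. □

If $K_s$ is empty, then $x$ is a trap for every $J$. We ignore this trivial case in the proofs below.

## 3. The Gaussian width of polytopes of density matrices

Let $\Gamma$ be a standard Gaussian vector in the Euclidean space $\mathbb S^n$. The *Gaussian width* of a compact set $K\subseteq\mathbb S^n$ is $w(K)=\mathbb E\max_{Y\in K}\langle\Gamma,Y\rangle$.

Let $u$ be a standard Gaussian vector in $\mathbb R^n$. For $H\in\mathbb S^n$, define

$$
t_H(u)=u^\top Hu-\operatorname{tr}H,\qquad \psi_H=t_H^2-4t_{H^2}-2\|H\|_F^2 .
$$

In an eigenbasis of $H$, with eigenvalues $\lambda_i$,

$$
\psi_H=\sum_i\lambda_i^2(u_i^4-6u_i^2+3)+\sum_{i\ne j}\lambda_i\lambda_j(u_i^2-1)(u_j^2-1).
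$$

Hence $\psi_H$ is orthogonal to all polynomials of degree at most three. We use two known moment estimates, both valid for $p\ge2$.

**(M1)** A polynomial $Q$ of degree at most two in independent standard Gaussians, or in independent uniform signs, satisfies $\|Q\|_p\le(p-1)\|Q\|_2$. This is hypercontractivity; see [18].

**(M2)** Let $Q(u)$ be a polynomial of degree four that is orthogonal to all polynomials of lower degree, with leading part $\langle\mathcal T,u^{\otimes4}\rangle$. Then

$$
\|Q\|_p\le C\big(p^{3/2}\|\mathcal T\|_F+p^2\|\mathcal T\|_{\rm inj}\big),
$$

where $\|\mathcal T\|_{\rm inj}$ is the maximum of $\langle\mathcal T,v_1\otimes v_2\otimes v_3\otimes v_4\rangle$ over unit vectors.

Estimate (M2) is a special case of Latała's theorem [14], in the form of [1, Theorem 1.3]. There, each partition of the four indices into $j$ blocks contributes $p^{j/2}$ times a norm of the symmetrized tensor. That norm is at most $\|\mathcal T\|_F$, and for $j=4$ it is at most $\|\mathcal T\|_{\rm inj}$.

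By a *density* we mean a function $a(u)\ge0$ with $\mathbb Ea=1$ and $\|a\|_2<\infty$. If $k\ge\max\{2,\log\|a\|_2\}$, then Hölder's inequality and interpolation between $L^1$ and $L^2$ give

$$
|\mathbb E[aQ]|\le\|a\|_2^{2/k}\|Q\|_k\le e^2\|Q\|_k. \tag{4}
$$

Define $A=\mathbb E[a(u)(uu^\top-I)]$, so that $\langle A,H\rangle=\mathbb E[at_H]$. Since $\|t_H\|_2=\sqrt2\|H\|_F$, estimates (4) and (M1) yield

$$
\|A\|_F\le Ck. \tag{5}
$$

The next lemma is the factorization argument of Yannakakis [23], applied in the manner of [9].

**Lemma 3.1.** *Let $K\subseteq\Omega_n$ be a nonempty polytope with a lift of size $m$. There are at most $m+1$ densities $a_l$ such that, for every vertex $Y$ of $K$,*

$$
u^\top Yu=\sum_l y_la_l(u)\quad\text{almost everywhere} \tag{6}
$$

*for some probability vector $y=y(Y)$. Put*

$$
k_l=2+\log(m+1)+\log\|a_l\|_2,\qquad A_l=\mathbb E[a_l(u)(uu^\top-I)].
$$

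*Then*

$$
\sum_le^{-k_l}\le e^{-2},\qquad \sum_ly_lA_l=2Y,\qquad \sum_ly_lk_l^2\le C\log^2m. \tag{7}
$$

**Proof.** Write $K=\Lambda(Z)$, where $\Lambda$ is affine and the polyhedron $Z$ has slack functions $b_1,\dots,b_m\ge0$. Put $b_0=1$. For each $u$, the affine function $u^\top\Lambda(\cdot)u$ is nonnegative on $Z$. By Farkas' lemma, it equals $\sum_{l=0}^m\lambda_l(u)b_l(\cdot)$ on $Z$ for some $\lambda(u)\ge0$. We take the solution of least norm, which is semialgebraic in $u$ and hence measurable.

Fix a preimage in $Z$ of each vertex of $K$. Discard the index $l$ if $b_l$ vanishes at all these preimages, or if $\lambda_l=0$ almost everywhere. Each remaining $\lambda_l$ is bounded by a quadratic form, so $a_l=\lambda_l/\mathbb E\lambda_l$ is a density. This gives (6) with $y\ge0$. Taking expectations shows that $\sum_l y_l=\operatorname{tr}Y=1$.

The first part of (7) holds because $\|a_l\|_2\ge1$. The second follows from $\mathbb E[u^\top Yu\,(uu^\top-I)]=2Y$.

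For the third, note that $\mathbb E(u^\top Yu)^2=1+2\|Y\|_F^2\le3$. Thus $y_l\|a_l\|_2\le\sqrt3$, and $k_l\le3+\log(m+1)+\log(1/y_l)$ whenever $y_l>0$. Split the indices according to whether $y_l\ge(m+1)^{-2}$, and use $y\log^2(1/y)\le3\sqrt y$ for the small weights. This gives

$$
\sum_ly_l\log^2(1/y_l)\le4\log^2(m+1)+3,
$$

which completes the proof. □

The following inequality is the key step. Apart from the error $Ck^2$, its right-hand side is linear in the density and vanishes for quadratic densities.

**Lemma 3.2.** *Let $a$ be a density, let $k\ge\max\{2,\log\|a\|_2\}$, and let $A=\mathbb E[a(u)(uu^\top-I)]$. Let $\mathcal M$ be the self-adjoint operator on $\mathbb S^n$ with $\langle H,\mathcal MH\rangle=\mathbb E[a\psi_H]$. With probability at least $1-e^{-k}$,*

$$
\langle A,\Gamma\rangle^2\le\langle\Gamma,\mathcal M\Gamma\rangle-\operatorname{tr}\mathcal M+Ck^2 .
$$

**Proof.** Define the self-adjoint operator $\mathcal B$ by $\langle H,\mathcal BH\rangle=\langle H,\mathcal MH\rangle-\langle A,H\rangle^2$. Let $\beta_i$ be its eigenvalues, and let $E_i$ be a corresponding orthonormal basis of $\mathbb S^n$.

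*Step 1: a lower bound on the eigenvalues.* By the definition of $\psi_H$,

$$
\langle H,\mathcal BH\rangle=\Big(\mathbb E[at_H^2]-\big(\mathbb E[at_H]\big)^2\Big)-4\langle A,H^2\rangle-2\|H\|_F^2 .
$$

The expression in parentheses is a variance, so it is nonnegative. By (5) and $\|H^2\|_F\le\|H\|_F^2$, we obtain $\beta_i\ge-b$ for all $i$. Here $b=C_0k$, and $C_0\ge1$ is an absolute constant.

*Step 2: a bound on the whole spectrum.* Put $c_i=\min\{1,\beta_i/b\}\in[-1,1]$ and

$$
\Sigma=\sum_ic_i\beta_i=\sum_i\min\{|\beta_i|,\beta_i^2/b\}.
$$

We claim that $\Sigma\le Ck^2$. The polynomial $Q=\sum_ic_i\psi_{E_i}$ has leading tensor $\mathcal T=\sum_ic_iE_i\otimes E_i$, and

$$
\|\mathcal T\|_F^2=\sum_ic_i^2\le\Sigma/b .
$$

For unit vectors $v_1,\dots,v_4$, the Cauchy–Schwarz and Bessel inequalities give

$$
\Big|\sum_ic_i(v_1^\top E_iv_2)(v_3^\top E_iv_4)\Big|\le1 .
$$

Thus $\|\mathcal T\|_{\rm inj}\le1$. Now (4), (M2) and (5) imply

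$$
\Sigma=\mathbb E[aQ]-\sum_ic_i\langle A,E_i\rangle^2\le C\big(k^{3/2}\sqrt{\Sigma/b}+k^2\big)\le C\big(k\sqrt\Sigma+k^2\big).
$$

The claim follows.

*Step 3: the tail estimate.* Write $\Gamma=\sum_i\xi_iE_i$ with independent standard Gaussians $\xi_i$, and put

$$
W=\operatorname{tr}\mathcal B-\langle\Gamma,\mathcal B\Gamma\rangle=\sum_i\beta_i(1-\xi_i^2).
$$

Let $r_i=\beta_i/(2b)\ge-1/2$. Since $r-\log(1+r)\le\min\{r^2,|r|\}$ for $r\ge-1/2$,

$$
\log\mathbb E\,e^{W/(4b)}=\frac12\sum_i\big(r_i-\log(1+r_i)\big)\le\frac{\Sigma}{4b}.
$$

By Markov's inequality, $W\le\Sigma+4bk\le Ck^2$ with probability at least $1-e^{-k}$. Finally,

$$
\langle A,\Gamma\rangle^2=\langle\Gamma,\mathcal M\Gamma\rangle-\operatorname{tr}\mathcal M+\|A\|_F^2+W,
$$

and (5) completes the proof. □

**Theorem 3.3.** *Let $K\subseteq\Omega_n$ be a nonempty polytope with a lift of size $m$. With probability at least $1/2$,*

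$$
\max_{Y\in K}|\langle\Gamma,Y\rangle|\le C\log m .
$$

*Consequently, $w(K)\le C\log m$.*

**Proof.** Apply Lemma 3.2 to each density $a_l$ of Lemma 3.1, with $k=k_l$, and call the resulting operator $\mathcal M_l$. By (7), all the inequalities hold simultaneously with probability at least $1-e^{-2}$. Suppose that they do.

Let $Y$ be a vertex of $K$ and let $y=y(Y)$. Every $\psi_H$ is orthogonal to $u^\top Yu$, so (6) gives $\sum_ly_l\mathcal M_l=0$. By (7) and convexity of the square,

$$
4\langle Y,\Gamma\rangle^2\le\sum_ly_l\langle A_l,\Gamma\rangle^2\le C\sum_ly_lk_l^2\le C\log^2m .
$$

The maximum over $K$ is attained at a vertex, which proves the first assertion. This maximum is a $1$-Lipschitz function of $\Gamma$. By Gaussian concentration, its mean and median differ by at most an absolute constant. □

## 4. The number of local minimizers for random objectives

Let $\mathcal N(J)$ denote the number of traps. By Lemma 2.3, an exact formulation has at least $\mathcal N(J)$ KKT points for all sufficiently large $\sigma$. If it is regular, it has at least $\mathcal N(J)$ local minimizers.

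**Theorem 4.1.** *Let the $J_{ij}$, $i<j$, be independent standard Gaussians.*

*(i) Every exact formulation of size $m$ satisfies*

$$
\mathbb E\,\mathcal N(J)\ge\exp\big(\alpha n-C\sqrt n\,\log m\big).
$$

*(ii) The box formulation and the quadratic program of Example 2.5 satisfy $\mathbb E\,\mathcal N(J)\le C\sqrt n\,e^{\alpha n}$. Almost surely, the box formulation has exactly $2\mathcal N(J)$ local minimizers.*

*Thus $\alpha$ is the least exponential rate of the expected number of local minimizers, for large $\sigma$, among regular exact formulations of size $e^{o(\sqrt n)}$.*

**Proof.** (i) Almost surely $f_J$ has a unique minimizer on $X_n$, and this point is a trap by the inclusion in Lemma 2.3. So $\mathbb E\,\mathcal N(J)\ge1$, and we may assume that $\log m\le\sqrt n$.

Fix $s$. Form $G$ by adding independent $N(0,2)$ diagonal entries to $SJS$. Then $G$ has the law of $\sqrt2\,\Gamma$. By Theorem 3.3, there is $\tau=C\log m$ such that the event

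$$
\max_{Y\in K_s}\langle G,Y\rangle\le\tau \tag{8}
$$

has probability at least $1/2$.

Since $Y\mathbf 1=0$ on $K_s$, the event (8) depends only on $\Pi G\Pi$. By orthogonal invariance of $G$, the matrix $\Pi G\Pi$ is independent of $G\mathbf 1$.

The vector $G\mathbf 1$ has covariance $nI+\mathbf 1\mathbf 1^\top$. It is therefore distributed as $(\sqrt n\,\xi_i+\xi_0)_{i=1}^n$, where $\xi_0,\dots,\xi_n$ are independent standard Gaussians. Let $t>0$ attain the maximum in (1). All coordinates exceed $\tau$ if $\xi_0\ge t\sqrt n+\tau$ and $\xi_i>-t$ for $i=1,\dots,n$. By Lemma 2.7,

$$
\Pr(ss^\top\text{ is a trap})\ge\frac12\,\Phi(t)^n\Pr(\xi_0\ge t\sqrt n+\tau)\ge\frac{\Phi(t)^n}{2\sqrt{2\pi}}\,e^{-(t\sqrt n+\tau+1)^2/2}.
$$

Summing over the $2^{n-1}$ points of $X_n$, we get

$$
\mathbb E\,\mathcal N(J)\ge\frac1{4\sqrt{2\pi}}\exp\Big(\alpha n-t(\tau+1)\sqrt n-\frac{(\tau+1)^2}{2}\Big).
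$$

As $\log m\le\sqrt n$, this proves (i).

(ii) This is the classical first moment computation [2,4,21]. In both formulations, the traps are the points of positive margin. The vector $J\mathbf 1$ has covariance $(n-2)I+\mathbf 1\mathbf 1^\top$, so

$$
2\,\mathbb E\,\mathcal N(J)=\mathbb E\big[\big(2\Phi(\xi_0/\sqrt{n-2})\big)^n\big].
$$

By (1), the integrand is at most $4e^{\alpha n+\xi_0^2/2}$. The range $|\xi_0|\le2\sqrt n$ therefore contributes at most $C\sqrt n\,e^{\alpha n}$. The remaining range contributes at most $2^{n+1}e^{-2n}$.

Finally, a multilinear function with a local minimum in the relative interior of a face of the box is constant on that face. Almost surely, adjacent vertices have different values. Hence the local minimizers are exactly the vertices of positive margin, and they occur in pairs $\pm s$. □

Almost surely, the points of $X_n$ have pairwise distinct objective values. All but one of the traps counted in Theorem 4.1 are therefore nonoptimal.

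## 5. Arbitrary objectives

A formulation can be tailored to one given instance, so a statement about arbitrary objectives needs some randomization. It suffices to rename the variables and their values.

A *random relabelling* consists of a uniform permutation $\omega$ and independent uniform signs $\epsilon_i$. It maps $J$ and $s$ to

$$
J'_{ij}=\epsilon_i\epsilon_jJ_{\omega(i)\omega(j)},\qquad s'_i=\epsilon_is_{\omega(i)} .
$$

Objective values and margins are unchanged. We write $J^\omega_{ij}=J_{\omega(i)\omega(j)}$. Let $V\subseteq\mathbb S^n$ be the subspace of matrices with zero diagonal and zero row sums, and let $P_V$ be the orthogonal projection onto it.

**Lemma 5.1.** *If $A\in V$, $\max|J_{ij}|\le1$ and $p\ge2$, then $\|\langle A,J^\omega\rangle\|_p\le Cp\|A\|_F$.*

**Proof.** Let $M$ be a uniformly random set of $\lfloor n/2\rfloor$ disjoint pairs of indices. For a pair $\nu=\{i,i'\}\in M$, put $v_\nu=(e_i-e_{i'})/\sqrt2$, with either choice of sign. Define

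$$
A_M=\sum_{\nu\ne\nu'}(v_\nu^\top Av_{\nu'})\,v_\nu v_{\nu'}^\top .
$$

If $i$ and $j$ lie in different pairs, with partners $i'$ and $j'$, then

$$
(A_M)_{ij}=\tfrac14(A_{ij}-A_{i'j}-A_{ij'}+A_{i'j'}).
$$

Otherwise $(A_M)_{ij}=0$. For $i\ne j$, the first case has probability at least $2/5$. Conditionally on it, the zero row sums give

$$
\mathbb EA_{i'j}=\mathbb EA_{ij'}=-\frac{A_{ij}}{n-2},\qquad \mathbb EA_{i'j'}=\frac{2A_{ij}}{(n-2)(n-3)}.
$$

Thus $\mathbb EA_M=\theta A$, where $\theta\ge1/10$ depends only on $n$.

Now fix $M$. Composing $\omega$ with independent random swaps within the pairs preserves its law. Hence $\langle A_M,J^\omega\rangle$ is distributed as

$$
\sum_{\nu\ne\nu'}\eta_\nu\eta_{\nu'}\,(v_\nu^\top Av_{\nu'})(v_\nu^\top J^\omega v_{\nu'}),
$$

with independent uniform signs $\eta_\nu$. We have $|v_\nu^\top J^\omega v_{\nu'}|\le2$, and the $v_\nu$ are orthonormal. Applying (M1) conditionally on $\omega$ bounds the $L^p$ norm by $\sqrt8\,p\|A\|_F$. Averaging over $M$ with Minkowski's inequality completes the proof. □

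**Theorem 5.2.** *There is an absolute constant $C_1$ with the following property. Consider an exact formulation of size $m$, any $J$, and $0<\delta<1$. Suppose that the margin of $s$ exceeds*

$$
C_1\max_{i,j}|J_{ij}|\cdot\log m\cdot\log(m/\delta).
$$

*After a random relabelling, $s's'^\top$ is a trap for $J'$ with probability at least $1-\delta$.*

**Proof.** Scale so that $\max|J_{ij}|=1$, and put $\hat J=SJS$. The vector $s'$ is independent of $\omega$, and we condition on it. The matrix

$$
G=\operatorname{diag}(s')\,J'\operatorname{diag}(s')
$$

equals $\hat J^\omega$, and $\min_i(G\mathbf 1)_i$ is the margin of $s$. By Lemma 2.7, it suffices to bound $\langle G,Y\rangle$ at the vertices $Y$ of the fixed polytope $K_{s'}$.

For such a vertex, put

$$
r_i=\frac1{n-2}\Big(\frac1{2n-2}-Y_{ii}\Big).
$$

Since $Y\mathbf 1=0$ and $\operatorname{tr}Y=1$, the matrix with zero diagonal and off-diagonal entries $Y_{ij}-r_i-r_j$ has zero row sums. Its difference from $Y$ is orthogonal to $V$, so it equals $P_VY$. As $Y_{ii}\ge0$,

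$$
|\langle G,Y-P_VY\rangle|\le2(n-1)\sum_i|r_i|\le\frac{3n-2}{n-2}\le5 .
$$

Apply Lemma 3.1 to $K_{s'}$, and put $p_l=k_l+\log(1/\delta)$. By Lemma 5.1, (5) and Markov's inequality,

$$
|\langle G,P_VA_l\rangle|\le Cp_lk_l
$$

except with probability $e^{-p_l}$. These failure probabilities sum to at most $\delta$. Outside the failure events, (7) gives, for every vertex $Y$,

$$
\langle G,Y\rangle\le5+C\sum_ly_lp_lk_l\le C_1\log m\cdot\log(m/\delta).
$$

Hence (3) holds. □

In particular, for every instance, the expected fraction of points above this margin that fail to be traps is at most $\delta$.

## 6. Applications

### 6.1. Easy instances with very many local minimizers

Call $J$ *unfrustrated* if some $v\in\{-1,1\}^n$ satisfies $v_iv_jJ_{ij}>0$ for all $i\ne j$. Then $v$ solves (P), and it can be read off from the signs in one row of $J$. Note also that the average of $H_J$ over $\{-1,1\}^n$ is zero.

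**Theorem 6.1.** *Let $n$ be even and sufficiently large, and consider an exact formulation of size $m$ with $\log m\le n^{1/4}$. There is a nonempty open set of unfrustrated matrices $J$, each having at least*

$$
2^n\exp\big(-C\log^4m\,\log^2n\big)
$$

*traps $x$ that have pairwise distinct values and satisfy*

$$
f_J(x)\ge\frac{C\log^2m}{n}\,\min_sH_J(s).
$$

**Proof.** Put

$$
\tau=C_1\log m\cdot\log(2m),\qquad \mu=\frac1{3\tau+3},\qquad r=\lceil24\mu^{-2}\log n\rceil .
$$

Draw $v,b^1,\dots,b^r$ independently and uniformly from $\{-1,1\}^n$, and let $B=\sum_kb^k(b^k)^\top$.

A fixed $s$ is orthogonal to all $r+1$ vectors with probability at least $(n+1)^{-r-1}$. Condition on this event. For $i\ne j$, the entry $B_{ij}$ is then a sum of $r$ independent signs, each with mean of absolute value $1/(n-1)\le\mu/2$. Hoeffding's inequality gives

$$
\Pr(|B_{ij}|>\mu r)\le2e^{-\mu^2r/8}\le2n^{-3}.
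$$

Thus, with conditional probability at least $1/2$, we have $|B_{ij}|\le\mu r$ for all $i\ne j$. Summing over $s$ shows that some outcome satisfies these bounds and has at least $2^{n-1}(n+1)^{-r-1}$ orthogonal vectors $s$.

For this outcome, define

$$
J_{ij}=2v_iv_j-\frac{B_{ij}}{\mu r}\qquad(i\ne j).
$$

Then $1\le v_iv_jJ_{ij}\le3$. So $J$ is unfrustrated, and $\min H_J\le-n(n-1)/2$.

Each orthogonal vector $s$ satisfies $s_i(Js)_i=\mu^{-1}-2=3\tau+1$ for all $i$. Hence its margin exceeds $\tau\max|J_{ij}|$, and $H_J(s)=-n(3\tau+1)/2$. By Theorem 5.2 with $\delta=1/2$, some relabelling turns at least half of these points into traps. This gives at least $2^{n-3}(n+1)^{-r-1}$ traps, and $r=O(\log^4m\,\log n)$.

All these properties persist under small perturbations of the relabelled matrix, after increasing $C$. Removing finitely many hyperplanes from such a neighborhood makes the values distinct. □

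For a regular exact formulation of polynomial size and large $\sigma$, we obtain $2^{n-O(\log^6n)}$ local minimizers. Each realizes only an $O(n^{-1}\log^2n)$ fraction of the possible improvement over a random guess.

### 6.2. Polyhedral approximations of the semidefinite cone

Fawzi [9] proved that a polytope containing $\Omega_n$, with at most twice its Gaussian width, needs a lift of size at least $e^{cn^{1/3}}$. Theorem 3.3 improves the exponent.

**Corollary 6.2.** *If a polytope $P\supseteq\Omega_n$ has a lift of size $m$, then $w(P)\ge cn/\log m$. In particular, $w(P)\le2w(\Omega_n)$ implies $m\ge e^{c\sqrt n}$.*

**Proof.** Intersecting with a hyperplane, we may assume that all matrices in $P$ have trace one. Let $P^\circ$ be the polar of $P-I/n$ in the space of traceless matrices. By Farkas' lemma, $P^\circ$ has a lift of size $m+1$. Every $H\in P^\circ$ satisfies $H\preceq I$, so

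$$
K=\{(I-H)/n:H\in P^\circ\}\subseteq\Omega_n .
$$

Let $\Gamma_0$ be the traceless part of $\Gamma$, and put $\rho=\max_{Y\in P}\langle-\Gamma_0,Y\rangle$. Almost surely $\rho>0$ and $-\Gamma_0/\rho\in P^\circ$. Also $\mathbb E\rho=w(P)$. By Theorem 3.3 and the Cauchy–Schwarz inequality,

$$
C\log m\ge w(K)\ge\frac1n\,\mathbb E\frac{\|\Gamma_0\|_F^2}{\rho}\ge\frac{(\mathbb E\|\Gamma_0\|_F)^2}{n\,w(P)}\ge\frac{cn}{w(P)} .
$$

The last assertion follows from the standard bound $w(\Omega_n)=\mathbb E\lambda_{\max}(\Gamma)\le\sqrt{2n}$; see [8]. □

## 7. Conclusions

For Gaussian binary quadratic programs, a formulation with quadratic discreteness constraints has $2^{n-1}$ traps, and the box formulation has about $1.22^n$ in expectation. We have shown that auxiliary variables, constraints and penalty terms cannot lower this base among exact formulations of size $e^{o(\sqrt n)}$.

The results concern sufficiently large penalty parameters, and for formulations that are not regular they give KKT points only. Two questions remain open. The first is whether the rate in Theorem 4.1 holds with high probability as well as in expectation. The second is whether $\log m$ can be replaced by $\sqrt{\log m}$ in Theorem 3.3. This would extend the optimality of $\alpha$ to all sizes $e^{o(n)}$.

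## References

[1] R. Adamczak, P. Wolff, Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order, Probab. Theory Related Fields 162 (2015) 531–586.

[2] L. Addario-Berry, L. Devroye, G. Lugosi, R.I. Oliveira, Local optima of the Sherrington–Kirkpatrick Hamiltonian, J. Math. Phys. 60 (2019) 043301.

[3] G. Braun, S. Fiorini, S. Pokutta, D. Steurer, Approximation limits of linear programs (beyond hierarchies), Math. Oper. Res. 40 (2015) 756–772.

[4] A.J. Bray, M.A. Moore, Metastable states in spin glasses, J. Phys. C 13 (1980) L469–L476.

[5] J. Brown-Cohen, P. Raghavendra, Extended formulation lower bounds for refuting random CSPs, in: Proceedings of SODA, 2020.

[6] A. Chakrabarti, O. Regev, An optimal lower bound on the communication complexity of gap-Hamming-distance, SIAM J. Comput. 41 (2012) 1299–1317.

[7] S.O. Chan, J.R. Lee, P. Raghavendra, D. Steurer, Approximate constraint satisfaction requires large LP relaxations, J. ACM 63 (2016) 34.

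[8] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, vol. I, North-Holland, 2001, pp. 317–366.

[9] H. Fawzi, On polyhedral approximations of the positive semidefinite cone, Math. Oper. Res. 46 (2021) 1479–1489.

[10] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, J. ACM 62 (2015) 17.

[11] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[12] W. Huyer, A. Neumaier, A new exact penalty function, SIAM J. Optim. 13 (2003) 1141–1158.

[13] P.K. Kothari, A.D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300, 2026.

[14] R. Latała, Estimates of moments and tails of Gaussian chaoses, Ann. Probab. 34 (2006) 2315–2331.

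[15] S. Lucidi, F. Rinaldi, Exact penalty functions for nonlinear integer programming problems, J. Optim. Theory Appl. 145 (2010) 479–488.

[16] C. Ma, L. Zhang, On an exact penalty function method for nonlinear mixed discrete programming problems and its applications in search engine advertising problems, Appl. Math. Comput. 271 (2015) 642–656.

[17] M.-A. Miri, B. Emami, P. Wang, Standard quadratic formulations of many NP problems: a simplex-based compilation framework for combinatorial optimization, arXiv:2610.01911, 2026.

[18] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[19] N. Pelleriti, S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578, 2026.

[20] M. Raghavachari, On connections between zero-one integer programming and concave programming under linear constraints, Oper. Res. 17 (1969) 680–684.

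[21] F. Tanaka, S.F. Edwards, Analytic theory of the ground state properties of a spin glass. I. Ising spin glass, J. Phys. F 10 (1980) 2769–2778.

[22] M. Walter, S. Weltge, Extended formulations for radial cones, arXiv:1805.10325, 2018.

[23] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991) 441–466.
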